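# Global Stability of Mean-Field Equilibria of Irreversible Investment in a Regime-Switching Economy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a continuum of price-taking firms that invest irreversibly in depreciating capacity, pay a power running cost and face idiosyncratic Brownian shocks. A common macroeconomic process drives demand, depreciation and the volatility of those shocks. Firms have rational expectations about the market-clearing price, so the state of the industry is a random size distribution. We assume bounded coefficients, finite expected costs, and a nonincreasing, locally Lipschitz inverse demand that makes investment profitable in a small industry. We prove that equilibria started from any two size distributions with finite mean merge exponentially fast along almost every macroeconomic history. If the macroeconomic process is stationary, there is exactly one stationary equilibrium. Neither the discount rate nor the slope of demand has to be small. For quadratic costs and constant depreciation, the supremum of the uniform rates of convergence is the depreciation rate. The proof rests on a comparison principle for aggregate supply, which we derive from the total positivity of the lognormal kernel. The same principle gives monotone comparative dynamics and, for quadratic costs, uniform-in-time error bounds for simplified pricing rules.

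**OR/MS subject classification:** Dynamic programming/optimal control; Games/group decisions: Stochastic.

**MSC2020 subject classification:** 49N80, 91A16, 91B70, 93E20.

## 1. Introduction

We ask whether an industry exposed to both firm-level and macroeconomic shocks has a well-defined long run. Aïd, Basei and Ferrari (2025), henceforth ABF, describe such a long run in quasi-closed form by letting firms plan with one stationary price per regime. That price does not clear the market date by date. A change of regime hits all firms at once, and installed capacity adjusts to it only gradually. The market-clearing price therefore depends on the history of the economy, and a firm that wants to forecast it must follow the whole size distribution. This is the difficulty met by Krusell and Smith (1998).

We study this rational-expectations version of the model. From a given initial condition, the equilibrium solves a concave planning problem. Concavity alone does not settle the long run, since discounted concave problems with several capital goods can have cycles or chaos (Benhabib and Nishimura, 1979; Boldrin and Montrucchio, 1986). Here there is a continuum of capital goods, and a wave of investment could conceivably reproduce itself as a wave of replacement. We show that it cannot.

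**Mathematical results.** Let $S(\eta)$ be the aggregate capacity supplied when firms anticipate the price process $\eta$. Convexity gives the usual inequality $\mathbb E\int e^{-\rho t}(\eta-\eta')(S(\eta)-S(\eta'))\,dt\ge0$. Theorem 2.3 shows that, for bounded prices, it remains true when the last factor is replaced by its positive part. For one firm this is a routine lattice argument. For the industry it is not, because positive parts do not commute with aggregation. We prove that, on any time grid, the least cost of delivering a path of aggregate capacity is a submodular function of that path.

The inequality confines the equilibrium between two supply responses to *exogenous* prices. Stability of the industry then reduces to an estimate for one firm, and no contraction property is needed. Under Assumption 2.1, Theorem 2.4 gives exponential merging of all equilibria. It also gives a unique stationary equilibrium when the regime is stationary, and a unique invariant law for the pair (regime, size distribution) when the regime is a finite irreducible Markov chain.

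**Economic results.** First, higher demand never lowers aggregate capacity, at any date or after any history. Second, with quadratic costs, a pricing rule with a uniformly small forecast error produces a capacity uniformly close to the equilibrium one. Third, in the ABF model with price floors above the user cost of capital, the mean error of their aggregate capacity is at most of the order of the switching intensity.

**Related literature.** Lucas and Prescott (1971) study industry dynamics with aggregate shocks and a one-dimensional capital stock. Hopenhayn (1992) and Cao, Dianetti and Ferrari (2023) study stationary equilibria without aggregate shocks. Bertola and Caballero (1994) aggregate irreversible investment with exogenous driving processes. Caballero and Pindyck (1996) and Kardaras, Pavlis and Zervos (2025) solve equilibrium models whose aggregate state is finite-dimensional. Equilibrium models with irreversibility in which the distribution is a state variable, such as Veracierto (2002) and Bloom et al. (2018), are solved numerically. For the Krusell–Smith economy, Cao (2020) proves that a generalized recursive equilibrium with an ergodic measure exists.

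The closest stability results concern monotone mean-field games with regular controls. Cardaliaguet, Maillet and Yan (2025) prove exponential convergence to a stationary regime under common noise on the torus. Yan (2026) obtains a polynomial turnpike estimate for finite-horizon games on $\mathbb R^d$. The discounted results of the former paper require a small discount rate, as do those of Cardaliaguet and Porretta (2019) and Cirant and Porretta (2021) without common noise. These works allow general couplings, while we use the structure of the investment model to dispense with smallness. Lattice methods for mean-field games (Dianetti et al., 2023) assume strategic complementarity, whereas capacities here are strategic substitutes. We know of no earlier global stability theorem for the present model.

Several tools are borrowed. The first-order conditions and the stopping-time comparison for one firm follow Bank and Riedel (2001), Bank and El Karoui (2004) and Riedel and Su (2011). The obstacle recursion in Section 4.2 is analogous to the one for potential functions in Root's embedding (Gassiat, Oberhauser and dos Reis, 2015). Preservation of single crossing is classical (Karlin, 1968). Vigon's (2002) work on products of Wiener–Hopf factors suggested that a maximum principle might hold.

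**Structure of the paper.** Section 2 states the model and the two theorems, and Section 3 draws their economic consequences. Section 4 proves the theorems. Auxiliary proofs are in Appendix A.

## 2. The Model and the Main Results

The regime $\varepsilon=(\varepsilon_t)_{t\in\mathbb R}$ is the coordinate process on the space of càdlàg paths in a Polish space $\mathcal E$, under an arbitrary law $\mathbb P^0$. We write $\mathbb F^0$ for the usual augmentation of its filtration and $\Theta_t$ for the time shift. A second space, with probability $\mathbb P^1$, carries a two-sided Brownian motion $B$ and an independent uniform variable $U$.

We work under $\mathbb P=\mathbb P^0\otimes\mathbb P^1$. Thus $\mathbb E^1$ is the average across firms for a given macroeconomic history. A firm's filtration $\mathbb F$ is the usual augmentation of $\mathcal F^0_t\vee\sigma(U,B_s:0\le s\le t)$.

With $\delta_t=\delta(\varepsilon_t)$ and $\sigma_t=\sigma(\varepsilon_t)$, capacity follows
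$$dX_t=-\delta_tX_t\,dt+\sigma_tX_t\,dB_t+dI_t,\qquad X_{0-}=x\ge0,$$
where cumulative investment $I$ is adapted, right-continuous and nondecreasing, with $I_{0-}=0$. Let $Y$ be the solution for $x=1$ and $I=0$.

Fix $\rho,c>0$, $\kappa\ge0$ and $m>1$. A *price process* is an $\mathbb F^0$-progressive process $\eta$ with $\mathbb E\int_0^\infty e^{-\rho t}|\eta_t|^{m/(m-1)}dt<\infty$. Given $\eta$, the firm maximizes
$$\mathbb E\Big[\int_0^\infty e^{-\rho t}(\eta_tX_t-cX_t^m)\,dt-\kappa\int_{[0,\infty)}e^{-\rho t}dI_t\Big]\tag{2.1}$$
over controls with $\mathbb E\int_0^\infty e^{-\rho t}X_t^m\,dt<\infty$. Inverse demand in regime $i$ is $D(i,q)\ge0$ for $q>0$, and $D(i,0):=D(i,0+)$.

**Assumption 2.1.** The functions $\delta,\sigma,D$ are Borel and satisfy the following.

1. $0<\underline\delta\le\delta\le\overline\delta$ and $0<\sigma\le\overline\sigma$ for some constants, and
$$\underline r:=\inf_i\big(\rho+m\delta(i)-\tfrac12m(m-1)\sigma^2(i)\big)>0.$$
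2. $D(i,\cdot)$ is nonincreasing. On each $[q,\infty)$, $q>0$, it is bounded and Lipschitz, uniformly in $i$.
3. $\inf_i\big(D(i,q_0)-\kappa(\rho+\delta(i))\big)>0$ for some $q_0>0$.

The condition $\underline r>0$ makes the expected cost of an inactive firm finite. ABF take two regimes, $m=2$, constant $\delta$ and $D(i,q)=\varphi_i+\zeta_iq^{-\alpha}$; our $dI$ is their $X\circ dI$. In that case Assumption 2.1 holds for every $\alpha>0$ as soon as $\rho+2\delta>\max_i\sigma^2(i)$. They assume $\alpha<1$ and $\rho>2\max_i\sigma^2(i)$.

By Lemma 4.1 below, the optimal capacity is $xY\vee\Xi$, where $\Xi$ is the optimal capacity for $x=0$. Let $\mathcal P_1$ be the set of laws on $[0,\infty)$ with finite mean, with the Wasserstein distance $W_1$. An *initial distribution* is an $\mathcal F^0_0$-measurable random element $\nu$ of $\mathcal P_1$, and $\bar\nu$ is its mean. We take $x$ to be the $U$-quantile of $\nu$ and define *aggregate supply* by
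$$S_\nu(\eta)_t:=\mathbb E^1[xY_t\vee\Xi_t].$$

**Definition 2.2.** An *equilibrium from $\nu$* is a price process such that
$$\eta_t=D(\varepsilon_t,Q_t),\qquad Q_t:=S_\nu(\eta)_t,\qquad t\ge0.$$
Its *size distribution* $\mu_t$ is the $\mathbb P^1$-law of $xY_t\vee\Xi_t$. Equilibria started at any other date are defined in the same way.

A *two-sided equilibrium* is an $\mathbb F^0$-adapted, $\mathcal P_1$-valued process $(\mu_t)_{t\in\mathbb R}$ which, after each date $s$, is the size distribution of an equilibrium started at $s$ from $\mu_s$. It is *stationary* if $\mu_t=\mu_0\circ\Theta_t$ a.s. for each $t$.

Below, "a.e." refers to $dt\otimes d\mathbb P$.

**Theorem 2.3** [Comparison principle]. *Let Assumption 2.1(1) hold. For every initial distribution $\nu$ and all bounded price processes $\eta,\eta'$,*
$$\mathbb E\int_0^\infty e^{-\rho t}(\eta_t-\eta_t')\big(S_\nu(\eta)_t-S_\nu(\eta')_t\big)^+dt\ge0.\tag{2.2}$$
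*Moreover, if $\eta\le\eta'$ a.e. on $\{S_\nu(\eta)>S_\nu(\eta')\}$, then a.s. $S_\nu(\eta)_t\le S_\nu(\eta')_t$ for all $t$.*

Property (2.2) is known as T-monotonicity (Brezis and Stampacchia, 1968).

Set $\vartheta=\min\{1,1/(m-1)\}$ and $\psi(z)=\max\{z,z^{\vartheta^2}\}$. In particular, $\psi(z)=z$ when $m\le2$.

**Theorem 2.4** [Uniqueness and global stability]. *Let Assumption 2.1 hold and let $0<\gamma<\underline\delta$. There are positive constants $C,q_*,q^*$, independent of $\mathbb P^0$, with the following properties.*

*(i) From every initial distribution there is a unique equilibrium, and it satisfies $Q_t\ge q_*$.*

*(ii) The equilibria from any $\nu$ and $\nu'$ satisfy, almost surely,*
$$W_1(\mu_t,\mu_t')\le C\,\psi\big(e^{-\gamma t}W_1(\nu,\nu')\big)\qquad\text{for all }t\ge0.\tag{2.3}$$
*If $m\le2$ and $\delta$ is constant, no such estimate holds with $\gamma>\delta$.*

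*(iii) There is exactly one two-sided equilibrium $\mu^\star$ whose aggregate capacities $(Q^\star_s)_{s\le0}$ form a tight family. It satisfies $q_*\le Q^\star\le q^*$, and the equilibrium from any $\nu$ satisfies*
$$W_1(\mu_t,\mu^\star_t)\le C\,\psi\big(e^{-\gamma t}(\bar\nu+q^*)\big).$$
*If $\varepsilon$ is stationary, then $\mu^\star$ is the unique stationary equilibrium.*

*(iv) If $\varepsilon$ is a stationary irreducible finite Markov chain, then in equilibrium $(\varepsilon_t,\mu_t)$ is a time-homogeneous Markov process on $\mathcal E\times\mathcal P_1$. Its only invariant probability is the law of $(\varepsilon_0,\mu_0^\star)$.*

**Remark 2.5.** The theorems also cover Cobb–Douglas firms subject to uncertainty shocks. Let output be $\Pi_t^{1-\chi}k_t^\chi$, $0<\chi<1$, where $d\Pi_t=v(\varepsilon_t)\Pi_t\,dB_t$, $\Pi_0=1$, and $v$ is positive and bounded. Capital $k$ depreciates at rate $\delta^k>0$ and is bought irreversibly at price $\kappa^k>0$.

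Under the measure with density process $\Pi$, the variable $X=(k/\Pi)^\chi$ follows our model with
$$m=1/\chi,\quad c=\kappa^k(\rho+\delta^k),\quad\kappa=0,\quad\sigma=\chi v,\quad\delta=\chi\delta^k+\tfrac12\chi(1-\chi)v^2.$$
Then $Q_t$ is aggregate output and $\mu_t$ is the productivity-weighted distribution of $X_t$. Since $\underline r=\rho+\delta^k$, every $\rho>0$ is allowed.

**Remark 2.6.** The proofs use complete irreversibility, a common technology and lognormal firm-level shocks. We make no claim about models with resale of capital or firm-level jumps.

## 3. Economic Implications

Assumption 2.1 is in force from now on.

### 3.1. Investment dynamics

**Corollary 3.1.** *Let $D\le D'$ be two inverse demands satisfying Assumption 2.1. The equilibria from the same $\nu$ satisfy $Q_t\le Q_t'$ for all $t$, a.s.*

*Proof.* Both prices are bounded, by Theorem 2.4(i). On $\{Q>Q'\}$ we have $\eta=D(\varepsilon,Q)\le D'(\varepsilon,Q')=\eta'$. Apply Theorem 2.3. ∎

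The regime may include calendar time and news about the future, so the corollary applies to temporary and to announced booms. Such a boom never pushes capacity below its baseline path. At every date at which demand is unchanged, before or after the boom, the price is at most its baseline value.

### 3.2. Accuracy of forecasting rules

A computed equilibrium is often assessed by comparing the aggregates that firms forecast with those their decisions generate (Den Haan, 2010). In our model, a uniform bound on this residual controls the true error.

**Corollary 3.2.** *Let $m=2$ and let $\delta$ be constant. Let $\hat\eta$ be a bounded price process and $\hat Q=S_\nu(\hat\eta)$. If $|\hat\eta_t-D(\varepsilon_t,\hat Q_t)|\le d$ for all $t$, a.s., then the equilibrium from $\nu$ satisfies*
$$\sup_{t\ge0}|Q_t-\hat Q_t|\le\frac9{2c}\Big(1+\frac{\overline\sigma^2}{2\delta}\Big)d\qquad\text{a.s.}$$

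The proof is in Appendix A. The constant involves neither the discount rate nor the demand function.

### 3.3. One price per regime

Take the ABF specification, with $\varepsilon$ a stationary chain on $\{1,2\}$ that leaves state $i$ at rate $p_i\in(0,1]$. In our notation, an equilibrium in their sense consists of positive numbers $\bar Q_i$ and $a_i$ with two properties:

- for the price $D(\varepsilon_t,\bar Q_{\varepsilon_t})$, the optimal policy is reflection at $a_{\varepsilon_t}$, that is, $\Xi_t=\sup_{0\le s\le t}a_{\varepsilon_s}Y_t/Y_s$;
- $\bar Q_i=\mathbb E[\hat X_0\mid\varepsilon_0=i]$, where $\hat X_t=\sup_{-\infty<s\le t}a_{\varepsilon_s}Y_t/Y_s$ is the stationary reflected process.

Let $p=\max\{p_1,p_2\}$, and let $\Lambda_t$ be the time elapsed since the last change of regime.

**Proposition 3.3.** *Suppose $\min_i\varphi_i>\kappa(\rho+\delta)$ and let $0<\gamma<\delta$. There is $C$, independent of $p_1,p_2$, such that every ABF equilibrium satisfies*
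$$|Q_t^\star-\bar Q_{\varepsilon_t}|\le C\big(p+e^{-\gamma\Lambda_t}\big)\quad\text{a.s.},\qquad\mathbb E|Q_t^\star-\bar Q_{\varepsilon_t}|\le Cp.$$
*Conversely, if $\bar Q_1>\bar Q_2$, then for every $h>0$,*
$$\mathbb E|Q_t^\star-\bar Q_{\varepsilon_t}|\ge\frac{p_1p_2\,(1-e^{-(p_1+p_2)h})}{2(p_1+p_2)^2}\big(e^{-\delta h}\bar Q_1-\bar Q_2\big).$$

The proof is in Appendix A. Thus the ABF equilibrium describes the rational-expectations industry when regimes are persistent, apart from a transition after each switch. The order $p$ is exact when $p_1$ and $p_2$ are comparable and $\bar Q_1-\bar Q_2$ stays away from zero.

## 4. Equilibrium Construction and Proof of Theorems 2.3 and 2.4

The argument has three steps.

1. **First step** (Section 4.1): we estimate the response of one firm to a change of price.
2. **Second step** (Section 4.2): we prove submodularity of the aggregate cost and deduce Theorem 2.3.
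3. **Third step** (Section 4.3): we bracket the equilibrium by supply responses and deduce Theorem 2.4.

### 4.1. First step: Sensitivity of the firm's problem

Put $\beta=m-1$, $\Gamma_t=\exp(-\int_0^t\delta_s\,ds)$ and $M=Y/\Gamma$, which is an exponential martingale. Capacity processes have the form $X=YZ$, where $Z$ is adapted, right-continuous and nondecreasing, $Z_{0-}=x$ and $dI=Y\,dZ$.

For $t\le T$ we have $\mathbb E^1X_t=\Gamma_t\mathbb E^1[M_TZ_t]$, so supplies are right-continuous. An a.e. inequality between supplies therefore holds a.s. at all dates.

For $k\in[1,m]$, let $r_k(t)=\rho+k\delta_t-\frac12k(k-1)\sigma_t^2$. Concavity in $k$ gives $r_k\ge\min\{\rho,\underline r\}$. Conditioning first on the whole path of $\varepsilon$, we obtain for every stopping time $\tau$
$$\mathbb E\Big[\int_\tau^\infty r_k(s)e^{-\rho s}Y_s^k\,ds\,\Big|\,\mathcal F_\tau\Big]=e^{-\rho\tau}Y_\tau^k\mathbf 1_{\{\tau<\infty\}}.\tag{4.1}$$

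Write $\langle f,g\rangle=\mathbb E\int_0^\infty e^{-\rho t}f_tg_t\,dt$, and let $\mathbb L^m$ be the associated $L^m$ space of progressive processes. By (4.1) with $k=1$ and Fubini's theorem, $\mathbb E\int e^{-\rho t}dI_t=\langle\rho+\delta,X\rangle-\mathbb Ex$. Maximizing (2.1) is therefore the same as maximizing
$$J(X;u)=\langle u,X\rangle-\frac1m\langle1,X^m\rangle,\qquad u_t:=\frac{\eta_t-\kappa(\rho+\delta_t)}{cm},$$
over the set $\mathcal A(x)$ of capacity processes in $\mathbb L^m$. We call $u$ the *net price* and write $S_\nu(u)$ for $S_\nu(\eta)$.

The next three results are proved in Appendix A.

**Lemma 4.1.** *Let $0\le x\in L^m(\mathcal F_0)$.*

*(a) $J(\cdot\,;u)$ has a unique maximizer $X=YZ$ on $\mathcal A(x)$. It is characterized by*
$$\langle u-X^\beta,X'-X\rangle\le0\qquad\text{for all }X'\in\mathcal A(x).\tag{4.2}$$
*Equivalently, the càdlàg process $G_t=\mathbb E[\int_t^\infty e^{-\rho s}Y_s(u_s-X_s^\beta)\,ds\mid\mathcal F_t]$ is nonpositive and vanishes $dZ$-a.e.*

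*(b) $X=xY\vee\Xi$, where $\Xi$ is the maximizer for $x=0$.*

*(c) For $t\ge s\ge0$, $X_t=(X_sY_t/Y_s)\vee\Xi^s_t$. Here $\Xi^s$ is the optimal capacity started from zero at $s$. It depends only on $\varepsilon$ and on the increments of $B$ after $s$.*

For stopping times $\tau\le\tau'$, define on $\{\tau<\infty\}$
$$y_s=Y_s/Y_\tau,\qquad H[f]=\mathbb E\Big[\int_\tau^{\tau'}e^{-\rho(s-\tau)}y_sf_s\,ds\,\Big|\,\mathcal F_\tau\Big].$$

**Lemma 4.2.** *Let $\bar r=2\rho+(m+1)\overline\delta$, $A=(\bar r/(\rho+\underline\delta))^2$ and $b=(\underline r/\bar r)^2$. Then*
$$bH[y^\beta]\le H[1]\le AH[y^\beta].$$

**Proposition 4.3.** *Let $u,u'$ be bounded net prices, with $u'\le\bar u$ for a constant $\bar u>0$. Let $\Xi,\Xi'$ be the corresponding optimal capacities from zero, and let $0\le\gamma<\underline\delta$. Set $C_0=A^{1/\beta}$ if $\beta\ge1$, and $C_0=\beta^{-1}A^{1/\beta}\bar u^{1/\beta-1}$ if $\beta<1$.*

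*(a) Let $\Delta\ge0$ be right-continuous and $\mathbb F^0$-adapted, with $e^{\gamma t}\Delta_t$ nondecreasing. Suppose that*
$$H[u'-u]\le\Delta_\tau H[1]\qquad\text{for all stopping times }\tau\le\tau'.\tag{4.3}$$
*Then, with $N_t=\sup_{0\le s\le t}e^{\gamma(t-s)}Y_t/Y_s$,*
$$\Xi_t'\le\Xi_t+C_0\Delta_t^\vartheta N_t,\qquad\mathbb E^1N_t\le K_\gamma:=1+\frac{\overline\sigma^2}{2(\underline\delta-\gamma)}.$$

*(b) $\mathbb E^1\Xi_t'\le C_1\bar u^{1/\beta}$, where $C_1=K_0A^{1/\beta}\max\{1,1/\beta\}$.*

*(c) If $u_s\ge\underline u>0$ for all $s\ge t$ on an event of $\mathcal F_t$, then $\Xi_t\ge(b\underline u)^{1/\beta}$ on that event.*

Condition (4.3) holds whenever $u'-u\le\Delta$ and $\Delta$ is nonincreasing. Taking $\Delta=0$ shows that $S_\nu$ preserves order.

### 4.2. Second step: The comparison principle

#### 4.2.1. The least cost of an aggregate path

We begin in discrete time, without common noise. Let $V_0\ge0$ be bounded, and let $L_1,L_2,\dots$ be nondegenerate lognormal variables of mean one, all of these being independent. A *plan* is a sequence of integrable variables with $V_j\ge L_jV_{j-1}$, such that $V_{j-1}$ is independent of $L_j$.

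Put $T_jf(k)=\mathbb Ef(kL_j)$. For a real sequence $q$ and $k>0$, define
$$P_0(k)=\mathbb E[k\vee V_0],\qquad P_j(k)=q_j\vee T_jP_{j-1}(k).\tag{4.4}$$
Each $P_j$ is continuous and nondecreasing, and $P_j(k)-k$ is nonnegative and bounded. Since $L_j$ has full support, $T_jP_{j-1}$ is continuous and strictly increasing. So there is $a_j\ge0$ such that
$$T_jP_{j-1}<q_j\ \text{ on }(0,a_j),\qquad T_jP_{j-1}>q_j\ \text{ on }(a_j,\infty).\tag{4.5}$$
The *threshold plan* is $V_0^q=V_0$, $V_j^q=a_j\vee L_jV_{j-1}^q$. Its cost at date $n$ is $F_n(q):=\mathbb E[(V_n^q)^m]<\infty$.

**Lemma 4.4.** *We have $\mathbb EV_j^q=\max\{\mathbb EV_0,q_1,\dots,q_j\}$ and*
$$F_n(q)=m\beta\int_0^\infty k^{m-2}\big(P_n(k)-k\big)\,dk.\tag{4.6}$$
*Every plan with $\mathbb EV_j=q_j$ for $1\le j\le n$ satisfies $\mathbb EV_n^m\ge F_n(q)$.*

*Proof.* A lognormal variable $L$ of mean one satisfies $\mathbb E[Lf(1/L)]=\mathbb Ef(L)$. Hence, if $V$ is independent of $L_j$ and $P(k)=\mathbb E[k\vee V]$,
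$$\mathbb E[k\vee L_jV]=\mathbb E[L_jP(k/L_j)]=T_jP(k).$$
By induction, $\mathbb E[k\vee V_j^q]=T_jP_{j-1}(k\vee a_j)=P_j(k)$. Letting $k\downarrow0$ gives the mean.

For a plan with means $q_j$, we have $\mathbb E[k\vee V_j]\ge q_j\vee\mathbb E[k\vee L_jV_{j-1}]$. By induction, $\mathbb E[k\vee V_j]\ge P_j(k)$. The remaining claims follow from the identity $v^m=m\beta\int_0^\infty k^{m-2}(k\vee v-k)\,dk$. ∎

#### 4.2.2. Submodularity

The key observation is the following. Raising $q_j$ lowers all later thresholds, and the proportional reduction can only shrink with time.

**Proposition 4.5.** *For all $q,q'\in\mathbb R^n$,*
$$F_n(q\vee q')+F_n(q\wedge q')\le F_n(q)+F_n(q').$$

*Proof.* A function on $\mathbb R^n$ is submodular if it has decreasing differences in each pair of coordinates (Topkis, 1998, Section 2.6). It thus suffices to show that $\partial_iF_n$ exists and is nonincreasing in $q_j$ whenever $j<i\le n$.

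**Step 1: The derivative.** Define
$$h_i=\mathbf 1_{(0,a_i)},\qquad h_l=\mathbf 1_{(a_l,\infty)}\,T_lh_{l-1}\quad(l>i).$$
The difference quotients of $P_l(k)$ in $q_i$ are bounded by one, and each $L_l$ has a density. By (4.4), (4.5) and induction, $\partial P_l(k)/\partial q_i=h_l(k)$ for $l\ge i$ and $k\ne a_l$.

For increments of size at most one, the quotients of $P_n$ are dominated by $T_n\cdots T_{i+1}\mathbf 1_{(0,|q_i|+1]}$. This function is integrable against $k^{m-2}dk$, because $m>1$ and lognormal variables have moments of all real orders. Therefore
$$\partial_iF_n(q)=m\beta\int_0^\infty k^{m-2}h_n(k)\,dk.\tag{4.7}$$

**Step 2: Single crossing.** Let $\mathcal C$ be the class of continuous functions $f$ with $|f(k)|\le\text{const}\,(1+k)$ such that, for some $k_0\in[0,\infty]$, $f\ge0$ on $(0,k_0)$ and $f\le0$ on $(k_0,\infty)$. For $f\in\mathcal C$ and $k<k'$,
$$T_lf(k)\le0\quad\Longrightarrow\quad T_lf(k')\le0.\tag{4.8}$$
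Indeed, the law of $k'L_l$ has a positive increasing density $w$ with respect to that of $kL_l$. If $0<k_0<\infty$, then
$$T_lf(k')=\mathbb E[(fw)(kL_l)]\le w(k_0)\,T_lf(k).$$
The case $k_0=0$ is immediate. If $k_0=\infty$, then $T_lf(k)\le0$ forces $f=0$. It follows from (4.8) that $T_l$ maps $\mathcal C$ into itself.

**Step 3: Comparison with a dilation.** Let $\tilde q$ be obtained by increasing $q_j$, and mark the associated objects with a tilde. Since $\tilde P_{i-1}\ge P_{i-1}$, we have $\tilde a_i\le a_i$. If $\tilde a_i=0$, then $\partial_iF_n(\tilde q)=0\le\partial_iF_n(q)$. Otherwise set
$$\lambda=a_i/\tilde a_i\ge1,\qquad d_l(k)=\tilde P_l(k)-P_l(\lambda k).$$

We have $\tilde P_j=\tilde q_j\vee P_j$. So $d_j>0$ on the initial interval $\{k:P_j(\lambda k)<\tilde q_j\}$, and $d_j\le0$ elsewhere. Thus $d_j\in\mathcal C$. For $l>j$,
$$d_l(k)=q_l\vee T_l\tilde P_{l-1}(k)-q_l\vee T_lP_{l-1}(\lambda k),$$
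and $T_l\tilde P_{l-1}(k)-T_lP_{l-1}(\lambda k)=T_ld_{l-1}(k)$. Hence $d_l\ge0$ where $T_ld_{l-1}\ge0$, and $d_l\le0$ where $T_ld_{l-1}\le0$. By Step 2, $d_l\in\mathcal C$ for every $l\ge j$.

The choice of $\lambda$ gives $T_id_{i-1}(\tilde a_i)=q_i-q_i=0$. By (4.8), $d_i\le0$ on $[\tilde a_i,\infty)$. On $(0,\tilde a_i]$, both terms of $d_i$ equal $q_i$. So $d_i\le0$ everywhere, and consequently $d_l\le0$ for all $l\ge i$.

**Step 4: Conclusion.** If $l>i$ and $k>\tilde a_l$, then $q_l<T_l\tilde P_{l-1}(k)\le T_lP_{l-1}(\lambda k)$, so $\lambda k>a_l$. Starting from $\tilde h_i(k)=h_i(\lambda k)$, induction gives $\tilde h_l(k)\le h_l(\lambda k)$ for all $l\ge i$. By (4.7),
$$\partial_iF_n(\tilde q)\le\lambda^{-\beta}\,\partial_iF_n(q)\le\partial_iF_n(q).\qquad∎$$

#### 4.2.3. Proof of Theorem 2.3

First let $x$ be bounded. Let $X=YZ$ and $X'=YZ'$ be optimal for $u$ and $u'$. Fix $h>0$ and set $t_j=jh$, $V_0=x$ and, for $j\ge1$,
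$$L_j=M_{t_j}/M_{t_{j-1}},\qquad V_j=M_{t_j}Z_{t_j},\qquad q_j=\mathbb E^1V_j.$$
Define $V'$ and $q'$ likewise. For almost every macroeconomic history, $V$ and $V'$ are plans under $\mathbb P^1$. The sequences $q,q'$ are nondecreasing and bounded below by $\mathbb E^1x$. By Lemma 4.4, the threshold plans $V^{q\vee q'}$ and $V^{q\wedge q'}$ have means $q\vee q'$ and $q\wedge q'$.

Their thresholds at step $j$ are Borel functions of $\nu$, of $(q_l,q_l')_{l\le j}$ and of the variances of $\log L_1,\dots,\log L_j$. They are therefore $\mathcal F^0_{t_j}$-measurable, so the construction does not anticipate the regime.

To a plan $V$ associate the capacity process equal to $V_jY_t/M_{t_j}$ on $[t_j,t_{j+1})$. Denote the processes associated with $V,V',V^{q\vee q'},V^{q\wedge q'}$ by $X^h,X'^h,\overline X,\underline X$. Put $Q^h=\mathbb E^1X^h$ and $Q'^h=\mathbb E^1X'^h$. Under $\mathbb P^1$, the factor $Y_t/M_{t_j}$ is independent of the four plans at step $j$. Lemma 4.4 and Proposition 4.5 give, for each $t$,
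$$\mathbb E^1\overline X_t=Q^h_t\vee Q'^h_t,\qquad\mathbb E^1\underline X_t=Q^h_t\wedge Q'^h_t,$$
$$\mathbb E^1\big[\overline X_t^m+\underline X_t^m\big]\le\mathbb E^1\big[(X^h_t)^m+(X'^h_t)^m\big].$$

Since $X^h\le X$ and $X'^h\le X'$, all four processes belong to $\mathcal A(x)$. Net prices depend only on the macroeconomic history, so optimality yields
$$\begin{aligned}J(X;u)+J(X';u')&\ge J(\underline X;u)+J(\overline X;u')\\&\ge J(X^h;u)+J(X'^h;u')-\langle u-u',(Q^h-Q'^h)^+\rangle.\end{aligned}$$
As $h\downarrow0$, dominated convergence gives $X^h\to X$ and $X'^h\to X'$ in $\mathbb L^m$. This proves (2.2) for bounded $x$.

For general $\nu$, apply the result to $x\wedge n$. The supplies converge pointwise, and their differences are uniformly bounded by Proposition 4.3(b). Hence (2.2) passes to the limit.

Finally, suppose that $u\le u'$ a.e. on $\{S_\nu(u)>S_\nu(u')\}$, and let $h>0$. On the smaller set $\{S_\nu(u)>S_\nu(u'+h)\}$ we have $u-(u'+h)\le-h$. By (2.2), this set is null. Proposition 4.3(a) gives $S_\nu(u'+h)\to S_\nu(u')$ as $h\downarrow0$, which completes the proof. ∎

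### 4.3. Third step: The fixed point and its stability

**Lemma 4.6.** *Let $f(i,\cdot)$ be nonincreasing, and let $u$ be a bounded net price with $u=f(\varepsilon,S_\nu(u))$. If $\hat u$ and $\check u:=f(\varepsilon,S_\nu(\hat u))$ are bounded net prices, then*
$$S_\nu(\hat u\wedge\check u)\le S_\nu(u)\le S_\nu(\hat u\vee\check u).$$

*Proof.* Where $S_\nu(u)>S_\nu(\hat u\vee\check u)$, we have $S_\nu(u)>S_\nu(\hat u)$, and hence $u\le\check u\le\hat u\vee\check u$. Theorem 2.3 gives the upper bound. Where $S_\nu(\hat u\wedge\check u)>S_\nu(u)$, we have $S_\nu(\hat u)>S_\nu(u)$, and hence $\hat u\wedge\check u\le u$. This gives the lower bound. ∎

*Proof of Theorem 2.4.* Equilibria are the solutions of $u=g(\varepsilon,S_\nu(u))$, where
$$g(i,q)=\frac{D(i,q)-\kappa(\rho+\delta(i))}{cm}.$$
Choose $\underline u>0$ with $\underline u\le\inf_ig(i,q_0)$ and $C_1\underline u^{1/\beta}\le q_0/2$. Set
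$$q_*=\min\{q_0/2,(b\underline u)^{1/\beta}\},\qquad f(i,q)=g(i,q\vee q_*).$$
Then $|f|\le\bar u$ and $f(i,\cdot)$ is $\ell$-Lipschitz, for some constants $\bar u,\ell$. Put $K=C_0K_\gamma$ and $q^*=C_1\bar u^{1/\beta}$. We first study the truncated equation
$$u=f(\varepsilon,S_\nu(u)).\tag{4.9}$$

**Step 1: Stability.** Let $u,u'$ solve (4.9) for $\nu,\nu'$, with supplies $Q,Q'$. Put $z_t=e^{-\gamma t}W_1(\nu,\nu')$. The quantile coupling gives $\mathbb E^1[|x-x'|Y_t]\le z_t$, so $|S_{\nu'}(u)-Q|\le z$.

Apply Lemma 4.6 to the solution $u'$, with $\hat u=u$. Then $|\check u-u|\le\ell z$. By Proposition 4.3(a), both bounds in the lemma are within $K(\ell z)^\vartheta$ of $S_{\nu'}(u)$. Therefore
$$|Q'-Q|\le z+K(\ell z)^\vartheta,\qquad|u'-u|\le\Delta:=\ell\big(z+K(\ell z)^\vartheta\big).\tag{4.10}$$
The process $\Delta$ is nonincreasing and $e^{\gamma t}\Delta_t$ is nondecreasing. A second application of Proposition 4.3(a), in both directions, gives
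$$W_1(\mu_t,\mu'_t)\le\mathbb E^1|X_t-X_t'|\le z_t+K\Delta_t^\vartheta\le C\psi(z_t).$$

**Step 2: Existence for (4.9).** For bounded $x$ we use surplus maximization, as in Lucas and Prescott (1971). The functional
$$X\longmapsto\mathbb E\int_0^\infty e^{-\rho t}\Big(\int_0^{\mathbb E^1X_t}f(\varepsilon_t,q)\,dq-\frac1mX_t^m\Big)dt$$
is concave and continuous on the closed convex set $\mathcal A(x)\subset\mathbb L^m$, and it tends to $-\infty$ as $\|X\|\to\infty$. So it has a maximizer $X$. The first-order condition is (4.2) with $u=f(\varepsilon,\mathbb E^1X)$. Hence $u$ solves (4.9).

For general $\nu$, let $\nu_n$ be the $\mathbb P^1$-law of $x\wedge n$, with solution $u^n$. We have $W_1(\nu_n,\nu)\to0$ a.s. By (4.10), $u^n$ converges to some $u$, and $\sup_t|u^n_t-u_t|$ is bounded by $\mathcal F^0_0$-measurable variables tending to zero. Proposition 4.3(a) gives $S_{\nu_n}(u^n)\to S_\nu(u)$. So $u$ solves (4.9).

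**Step 3: Removing the truncation.** Let $T=\inf\{t\ge0:\Gamma_t\bar\nu\le q_0/2\}$. Before $T$ we have $Q_t\ge\Gamma_t\bar\nu\ge q_*$.

Apply Lemma 4.6 with $\hat u\equiv\underline u$. For $t\ge T$, Proposition 4.3(b) gives $S_\nu(\underline u)_t\le\Gamma_t\bar\nu+q_0/2\le q_0$. Thus $\hat u\wedge\check u=\underline u$ on $[T,\infty)$. By Proposition 4.3(c), $Q_t\ge(b\underline u)^{1/\beta}\ge q_*$ there. So every solution of (4.9) is an equilibrium.

**Step 4: Uniqueness.** Let $u,u'$ be any two equilibria from $\nu$. Let $X_n,X_n'$ be the optimal capacities at these prices, started from $x\wedge n$. Adding the two inequalities (4.2) gives
$$\langle X_n^\beta-X_n'^\beta,X_n-X_n'\rangle\le\langle u-u',X_n-X_n'\rangle.$$
Since $|X_n-X_n'|\le|\Xi-\Xi'|\in\mathbb L^m$, Fatou's lemma and dominated convergence yield
$$\langle X^\beta-X'^\beta,X-X'\rangle\le\langle u-u',Q-Q'\rangle\le0.$$
Hence $X=X'$ and $u=u'$. This proves (i) and (2.3).

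**Step 5: Sharpness of the rate.** Let $\nu=\mathbf 0$ be the unit mass at zero. Let $\nu_n$ put mass $1/n$ at $n$ and the rest at zero, so that $W_1(\nu,\nu_n)=1$. Testing the two size distributions against $(\cdot-k)^+$ gives
$$W_1(\mu_t,\mu_t^n)\ge\mathbb E^1(Y_t-k/n)^+-\mathbb E^1(X_t-k)^+.$$
Letting $n\to\infty$ and then $k\to\infty$, we find $\sup_nW_1(\mu_t,\mu^n_t)\ge\Gamma_t$. This completes (ii).

**Step 6: The two-sided equilibrium.** By Lemma 4.1(c), the continuation of an equilibrium after a date $s$ is the equilibrium started at $s$ from $\mu_s$.

Let $\mu^{(s)}$ be the equilibrium started at $s$ from $\mathbf 0$. Its mean is at most $q^*$, by Proposition 4.3(b). For $s'\le s\le t$, (2.3) gives
$$W_1(\mu_t^{(s')},\mu_t^{(s)})\le C\psi\big(q^*e^{-\gamma(t-s)}\big).$$
Since $\mathcal P_1$ is complete, $\mu_t^\star:=\lim_{s\to-\infty}\mu_t^{(s)}$ exists. By (2.3) again, the equilibrium started at $r$ from $\mu^\star_r$ is the limit of those started from $\mu_r^{(s)}$, and so equals $\mu^\star$. Thus $\mu^\star$ is a two-sided equilibrium with $q_*\le Q^\star\le q^*$. The convergence estimate in (iii) follows from (2.3).

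Any two-sided equilibrium satisfies $W_1(\mu_t,\mu_t^\star)\le C\psi(e^{-\gamma(t-s)}(Q_s+q^*))$. If $(Q_s)_{s\le0}$ is tight, the right side tends to zero in probability as $s\to-\infty$. Hence $\mu=\mu^\star$.

If $\varepsilon$ is stationary, uniqueness gives $\mu^{(s+h)}_{t+h}=\mu^{(s)}_t\circ\Theta_h$, so $\mu^\star$ is stationary. Every stationary equilibrium then has tight aggregate capacities. This proves (iii).

**Step 7: The Markov case.** Steps 1–3 also apply when $\mathbb F^0$ is replaced by the augmented filtration of $(\varepsilon_t)_{t\ge0}$. By the Markov property, adding the earlier history does not change the process $G$ of Lemma 4.1. So, for deterministic $\nu$, the equilibrium has the form
$$\mu_t=\Phi_t\big(\nu,(\varepsilon_r)_{0\le r\le t}\big).$$
Choose $\Phi_t$ on a countable dense subset of $\mathcal P_1$ and extend it by continuity, using (2.3). Comparing a random $\nu$ with each element of that subset, again by (2.3), shows that the formula holds for random $\nu$ too.

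Step 6 now gives $\mu_{s+t}=\Phi_t(\mu_s,(\varepsilon_{s+r})_{0\le r\le t})$, which is the Markov property. The law of $(\varepsilon_0,\mu^\star_0)$ is invariant by (iii).

Under any invariant law the chain $\varepsilon$ is stationary, and $W_1(\Phi_t(\mu_0,\varepsilon),\Phi_t(\mathbf 0,\varepsilon))\to0$ a.s. That invariant law is therefore the limit in distribution of $(\varepsilon_t,\Phi_t(\mathbf 0,\varepsilon))$, so it is unique. ∎

## Appendix A. Some proofs

*Proof of Lemma 4.1.* (a) The set $\mathcal A(x)$ is convex, and it contains $xY$ by (4.1). It is closed in $\mathbb L^m$, because an a.e. limit of nondecreasing adapted processes has a nondecreasing, right-continuous, adapted version. The functional $J$ is continuous and strictly concave, and $-J$ is coercive. This gives existence, uniqueness and (4.2).

For $X'=YZ'\in\mathcal A(x)$, Fubini's theorem and optional projection give
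$$\langle u-X^\beta,X'-xY\rangle=\mathbb E\int_{[0,\infty)}G_t\,dZ_t'.$$
So the conditions on $G$ imply (4.2). Conversely, taking $X'=X+Y\mathbf 1_F\mathbf 1_{[t,\infty)}$ with $F\in\mathcal F_t$ in (4.2) gives $G\le0$. Taking $X'=xY$ then gives $\int G\,dZ=0$.

(b) Let $Z^0,G^0$ correspond to $\Xi$, and let $Z=x\vee Z^0$. Then $G\le G^0\le0$. The measure $dZ$ is dominated by $dZ^0$ and carried by $\{t:Z_t^0\ge x\}$. On this set the two capacities coincide from $t$ onwards, so $G_t=G_t^0$. By (a), $YZ$ is optimal.

(c) We have $X_s\in L^m$, since $X_t\ge X_sY_t/Y_s$ and $X\in\mathbb L^m$. The conditions on $G$ are inherited by $[s,\infty)$, so (b) applies at date $s$. Adding independent information does not change $G$. Hence $\Xi^s$ is the solution constructed without $U$ and without the increments of $B$ before $s$. ∎

*Proof of Lemma 4.2.* By (4.1),
$$H[r_ky^{k-1}]=1-\mathbb E\big[e^{-\rho(\tau'-\tau)}y_{\tau'}^k\mathbf 1_{\{\tau'<\infty\}}\mid\mathcal F_\tau\big].$$
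Let $n=(m+1)/2$. The inequality $y+y^m\ge2y^n$ and the Cauchy–Schwarz inequality give
$$(\rho+\underline\delta)H[1]+\underline rH[y^\beta]\le H[r_1]+H[r_my^\beta]\le2H[r_ny^{\beta/2}]\le\bar r\sqrt{H[1]H[y^\beta]}.$$
Dropping either term on the left gives the two bounds. ∎

*Proof of Proposition 4.3.* Write $\Xi=YZ$ and $\Xi'=YZ'$. For a stopping time $\tau$ and $h>0$, take
$$\tau'=\inf\{t\ge\tau:Z_t>Z_\tau+h\}.$$
Then $\tau'>\tau$ on $\{\tau<\infty\}$. If $\tau'<\infty$, then $dZ$ charges every interval $[\tau',\tau'+h']$ with $h'>0$. So $G_{\tau'}=0$ by right-continuity, with the convention $G_\infty=0$. Since $G_\tau\le0$,
$$H[u]\le H[\Xi^\beta]\le(\Xi_\tau+hY_\tau)^\beta H[y^\beta].\tag{A.1}$$
Taking $\tau=t$, using Lemma 4.2 and letting $h\downarrow0$ proves (c).

On $\{G'_\tau=0,\ \tau<\infty\}$, the inequality $G'_{\tau'}\le0$ gives $H[u']\ge H[\Xi'^\beta]\ge\Xi_\tau'^\beta H[y^\beta]$. Combine this with (A.1), (4.3) and Lemma 4.2, and let $h\downarrow0$. We obtain
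$$\Xi_\tau'^\beta\le\Xi_\tau^\beta+A\Delta_\tau,\qquad\Xi_\tau'^\beta\le A\bar u.$$
Subadditivity of $v\mapsto v^{1/\beta}$ when $\beta\ge1$, and the mean value theorem when $\beta<1$, now give
$$\Xi_\tau'\le\Xi_\tau+C_0\Delta_\tau^\vartheta\qquad\text{on }\{G_\tau'=0,\ \tau<\infty\}.\tag{A.2}$$

Let $R_t=C_0\sup_{0\le s\le t}\Delta_s^\vartheta/Y_s$. Fix $h>0$ and choose $\tau=\inf\{t\ge0:Z_t'>Z_t+R_t+h\}$. Suppose $\tau<\infty$. Since $Z+R$ is nondecreasing, $dZ'$ charges every $[\tau,\tau+h']$, so $G_\tau'=0$. Also $Z'_\tau\ge Z_\tau+R_\tau+h$, which contradicts (A.2). Hence $Z'\le Z+R$. The bound $\Delta_s^\vartheta\le e^{\gamma(t-s)}\Delta_t^\vartheta$ gives the first inequality in (a).

Fix the macroeconomic history and $t$, and set $k=1+2(\underline\delta-\gamma)/\overline\sigma^2$. The process $v\mapsto(e^{\gamma v}Y_t/Y_{t-v})^k$, $0\le v\le t$, starts at one and has independent multiplicative increments. It is a $\mathbb P^1$-supermartingale, because $k(\gamma-\delta_s)+\frac12k(k-1)\sigma_s^2\le0$. Thus $\mathbb P^1(N_t>w)\le w^{-k}$, and $\mathbb E^1N_t\le k/(k-1)=K_\gamma$.

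Finally, (b) is (a) with $u=0$, $\Xi=0$, $\Delta=\bar u$ and $\gamma=0$. ∎

*Proof of Corollary 3.2.* Apply Lemma 4.6 with $f=g$ and with $\hat u$ the net price of $\hat\eta$. Then $|\check u-\hat u|\le d/(2c)$. Proposition 4.3(a) with $\gamma=0$ gives $|Q-\hat Q|\le AK_0d/(2c)$. Here $A=((2\rho+3\delta)/(\rho+\delta))^2\le9$. ∎

*Proof of Proposition 3.3.* Constants $C$ below do not depend on $p_1,p_2$. The net price $\hat u=g(\varepsilon,\bar Q_\varepsilon)$ is at least $u_1:=\min_i(\varphi_i-\kappa(\rho+\delta))/(2c)>0$. Proposition 4.3(c) at $t=0$ gives $\bar Q_i\ge a_i\ge bu_1$. Hence $\hat u\le C$, and Proposition 4.3(a) at $t=0$ gives $a_i\le C$. It follows that $\hat Q_t:=\mathbb E^1\hat X_t$ lies in $[bu_1,C]$.

Suppose $\varepsilon_t=i$ and put $s=t-\Lambda_t$. Then
$$\hat X_t=(\hat X_sY_t/Y_s)\vee\sup_{s\le r\le t}a_iY_t/Y_r.$$
So $\hat Q_t$ is within $Ce^{-\delta\Lambda_t}$ of the $\mathbb P^1$-mean of the second term. The same holds for the constant $Q_i^\infty$ obtained in place of $\hat Q_t$ when the regime has always been $i$. Thus $|\hat Q_t-Q_i^\infty|\le Ce^{-\delta\Lambda_t}$.

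Given $\varepsilon_t=i$, the variable $\Lambda_t$ is exponential with parameter $p_i$. Averaging gives $|\bar Q_i-Q_i^\infty|\le Cp$. With $\check u=g(\varepsilon,\hat Q)$, we conclude that
$$|\hat Q_t-\bar Q_{\varepsilon_t}|+|\check u_t-\hat u_t|\le C\Delta_t,\qquad\Delta_t:=p+e^{-\gamma\Lambda_t}.$$

The process $e^{\gamma t}\Delta_t$ is nondecreasing, $\Delta\le2$, and $\Delta$ decreases between switches. Let $\varsigma$ be the first switch after $\tau$. Switches have intensity at most $p$, so (4.1) and the compensation formula give
$$H[\Delta]\le\Delta_\tau H[1]+\frac2{\rho+\delta}\,\mathbb E\big[e^{-\rho(\varsigma-\tau)}y_\varsigma\mathbf 1_{\{\varsigma\le\tau'\}}\mid\mathcal F_\tau\big]\le\Big(\Delta_\tau+\frac{2p}{\rho+\delta}\Big)H[1]\le C\Delta_\tau H[1].$$
By Lemma 4.6 and Proposition 4.3(a), the equilibrium started at any date $t_0$ from the $\mathbb P^1$-law of $\hat X_{t_0}$ satisfies $|Q_t-\hat Q_t|\le C\Delta_t$. Letting $t_0\to-\infty$ and using Theorem 2.4(iii) proves the pathwise bound. The bound in mean follows from $\mathbb Ee^{-\gamma\Lambda_t}\le p/\gamma$.

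For the converse, irreversibility gives $Q_h^\star\ge e^{-\delta h}Q_0^\star$. On $\{\varepsilon_0=1,\varepsilon_h=2\}$ we therefore have
$$|Q_0^\star-\bar Q_1|+|Q_h^\star-\bar Q_2|\ge e^{-\delta h}\bar Q_1-\bar Q_2.$$
This event has probability $p_1p_2(1-e^{-(p_1+p_2)h})/(p_1+p_2)^2$. Taking expectations and using stationarity completes the proof. ∎
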